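# Blind Query Forgery Is Nearly Optimal for Arbitrarily Correlated Queries in a Markov Population

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study query forgery when the authentic queries have an arbitrary joint distribution and must be sent in order, and the population is a stationary first-order Markov chain with uniform mixing time $\tau$. The privacy risk is the Kullback-Leibler divergence of the entire submitted stream from the population's, per authentic query. When at least $2\tau$ queries are sent per authentic query, an explicit formula gives the optimal risk within $\ln\tau+5$ nats. In the same range, one online strategy, which knows the population but nothing about the user, comes within $2\ln\tau+9$ nats of the optimum for every user. Neither gap depends on the alphabet, the number of queries or the traffic. In the worst case, a gap of order $\ln\tau$ is unavoidable without knowledge of the user. For memoryless populations, the gap is at most two bits. It falls to $O((\log K)^2/K)$ if $K$ times the traffic is allowed, and this is optimal up to the logarithmic factor.

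**Index Terms—** Correlated queries, Kullback-Leibler divergence, privacy risk, query forgery, universality.

## I. INTRODUCTION

The Pancake storage system [2], presented in 2020, mixes fake accesses with real ones so that every stored item is requested equally often. Two years later, Oya and Kerschbaum [3] attacked it with a Markov model of the client. In their example, they recovered about 48% or 69% of the keywords, depending on the quality of their auxiliary data. The frequencies had been smoothed, but the order of the requests gave the client away.

The same danger arises in Internet search and in location-based services, where each query depends on the previous ones. A designer needs to know how much privacy a given amount of forged traffic can buy against an attacker who exploits all such dependences. The designer also needs to know how much of the user's behavior must be learned in order to obtain that privacy.

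### A. State of the Art in Query Forgery

Rebollo-Monedero and Forné [1] formulated query forgery as an optimization problem. For a user distribution $q$, a population distribution $p$ and a fraction $\rho$ of forged queries, they found the privacy-redundancy function
$$\mathcal R(\rho)=\min_r D\big((1-\rho)q+\rho r\,\|\,p\big)$$
in closed form, by water filling. Later work elaborated on the criterion [4] and added suppression [5].

For dependent queries, [1] suggests treating a sequence as one variable, or conditioning on past queries. Neither device captures the interleaving of authentic and forged queries at positions unknown to the attacker. Dependence has since been exploited in attacks [3], [6] and mitigated by reordering requests [7]. It has also been analyzed in the different model of ON-OFF privacy [8], where each request is hidden in a set of downloads. To our knowledge, no published result determines the optimal risk of forgery for general correlated users up to an error independent of the traffic.

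The closest mathematical work concerns structures planted in independent noise. Mossel, Niles-Weed, Sun and Zadik [11] proved the spread lemma of [9], [10] by drawing a second structure from the posterior and examining its overlap with the planted one. We borrow that device in Lemma 2, and the standard expansion of a second moment by overlaps in Lemma 6. Lee, Pernice, Rajaraman and Zadik [12] describe the recovery of planted subgraphs and sets by optimizing over subpatterns. In these works the planting mechanism is fixed. Here it is the object of the optimization, and the background may have memory.

An exact formula in this generality seems out of reach. Inserting fair bits at uniform positions into a random string known to the attacker already leads to the rate of uniform codes on the deletion channel, for which no formula is known [13]. We therefore seek a bounded gap, in the spirit of Ziv's universal quantizer [14].

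### B. Contribution and Organization of the Paper

Call a strategy *blind* if it does not depend on the user's distribution. We compare blind strategies with the optimum over all strategies, including those that know this distribution and all future queries. With risk measured per authentic query, we prove the following.

1. For any user in a Markov population, with at least $2\tau$ submitted queries per authentic one, the optimal risk is given by water filling over subsequences, within $\ln\tau+5$ nats. A blind online strategy is within $2\ln\tau+9$ nats of the optimum (Theorem 3).
2. For any user in a memoryless population, inserting population queries at uniformly random positions is within two bits of the optimum. With $K$ times the traffic, another blind online strategy is within $(2+\log_2K)^2/K$ nats (Theorem 7).
3. There are populations in which every blind strategy loses $\frac14\ln\tau-7$ nats for some user. There are memoryless populations in which it loses about $1/(4K)$ nats despite $K$ times the traffic (Theorem 8).

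Section II states the problem, and Section III introduces and interprets the formula. Section IV contains the theorems and their proofs. Section V gives examples, and Section VI concludes.

## II. FORMAL PROBLEM STATEMENT

Queries take values in a finite alphabet $\mathcal A$. We write $[k]=\{1,\dots,k\}$, identify a set of indices with its increasing enumeration, and denote by $x_S$ the subsequence of $x$ indexed by $S$. Logarithms are natural unless a base is shown.

The authentic queries $X=(X_1,\dots,X_k)$ have an arbitrary distribution $Q$ on $\mathcal A^k$. No stationarity or mixing is assumed. The distribution of $X_S$ is $Q_S$.

The population's queries form a stationary Markov chain on $\mathcal A$, with transition matrix $P$ and stationary distribution $p>0$. We fix an integer $\tau\ge1$ such that
$$\tfrac12\,p(b)\le P^t(a,b)\le 2\,p(b)\qquad\text{for all }a,b\text{ and }t\ge\tau, \tag{1}$$
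and call it a *uniform mixing time*. Every irreducible aperiodic chain has one. A *memoryless* population, $P(a,b)=p(b)$, has $\tau=1$. We write $P_N$ for the distribution of $N$ consecutive population queries, and $\mathrm E_0$ for expectation under the population.

A *forgery strategy* of length $N\ge k$ draws, given $X$, a stream $Y\in\mathcal A^N$ and positions $T=(T_1<\dots<T_k)$ with $Y_T=X$. Its redundancy is $\rho=1-k/N$. The attacker knows $Q$ and the strategy, and sees $Y$ but not $T$. Let $D(Y)$ be the divergence of the distribution of $Y$ from the population's distribution on streams of the same length. The *privacy risk* is $D(Y)/k$, and the optimal risk is
$$R(N)=\min\ \frac1k\,D(Y), \tag{2}$$
where the minimum is over all strategies of length $N$.

A strategy is *blind* if the conditional distribution of $(Y,T)$ given $X$ is the same for every $Q$. It may depend on $P$, $k$ and $N$. A strategy is *online* if it produces $T_i$ and $Y_1,\dots,Y_{T_i}$ without looking at $X_{i+1},\dots,X_k$.

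We repeatedly use the Donsker-Varadhan inequality, a consequence of Jensen's. For every nonnegative function $\psi$ on streams,
$$\mathrm E\ln\psi(Y)\le D(Y)+\ln\mathrm E_0\,\psi. \tag{3}$$

## III. WATER FILLING OVER SUBSEQUENCES AS A MEASURE OF PRIVACY RISK

Let $C=\lfloor N/k\rfloor$, and suppose that $C\ge2\tau$. Define
$$g(a,b)=\sum_{d=1}^CP^d(a,b),$$
the expected number of occurrences of $b$ among the $C$ population queries that follow $a$. For $x\in\mathcal A^k$, put $g_1(x)=Cp(x_1)$ and $g_i(x)=g(x_{i-1},x_i)$ for $i\ge2$. At least $C/2$ terms of the sum have $d\ge\tau$, so
$$g_i(x)\ge C\,p(x_i)/4. \tag{4}$$

Define
$$V_S(x)=\frac{Q_S(x_S)}{\prod_{i\in S}g_i(x)},\qquad V(x)=\max_{S\subseteq[k]}V_S(x),$$
with $V_\emptyset=1$. Our formula for the optimal risk is
$$\Phi=\frac1k\,\mathrm E\ln V(X). \tag{5}$$
Informally, $V_S$ compares how often the user produces a pattern with how often the population would produce it by accident. The attacker exploits the pattern with the largest ratio.

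### A. Independent Queries

Let the user be i.i.d. with distribution $q$, and let the population be memoryless. Then (2) reduces to the problem of [1], in the sense that
$$N\mathcal R(\rho)\le kR(N)\le N\mathcal R(\rho)+\ln(N+1).$$

For the first inequality, $D(Y)$ is at least the sum of the divergences of its marginals. The average marginal has the form $s=(1-\rho)q+\rho r$, and the divergence is convex.

For the second, insert i.i.d. queries from the optimal $r$ at uniform positions. The result is an i.i.d. mixture stream conditioned on having exactly $k$ authentic queries, an event of probability at least $1/(N+1)$. Its divergence from $s^N$ is thus at most $\ln(N+1)$, and each of its marginals is $s$.

In this case, (5) becomes
$$\Phi=\sum_aq(a)\ln^+\frac{q(a)}{C\,p(a)},\qquad \ln^+=\max\{\ln,0\}.$$
Only queries whose likelihood ratio rises above the water level $C$ contribute.

### B. Dependent Queries

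In general, the maximum in (5) ranges over subsequences rather than single queries. It may skip queries that carry little evidence, while retaining the dependence between those on either side.

For a Markov user, $V_S(x)$ factors over consecutive elements of $S$. Hence $V(x)$ is the weight of a heaviest path in an acyclic graph on $[k]$, and $\Phi$ can be estimated by sampling. In contrast, (2) has exponentially many variables.

## IV. NEARLY OPTIMAL QUERY FORGERY

### A. Closed-Form Solution up to a Bounded Gap

Throughout this subsection, $C\ge2\tau$. Theorem 3 rests on two lemmas. The first provides an attack that works against every strategy.

**Lemma 1 (Universal attack):** Let $\psi(y)$ be the maximum of $V(x)$ over the subsequences $x$ of $y\in\mathcal A^N$ of length $k$. Then $\mathrm E_0\,\psi\le(39\tau)^k$.

*Proof:* Fix $y$, positions $t=(t_1<\dots<t_k)$ and $S=\{i_1<\dots<i_s\}$, and put $u_r=t_{i_r}$. Call $r$ *far* if $r=1$ or $u_r-u_{r-1}\ge\tau$, and *near* otherwise. For near $r$, the position $v_r=t_{i_r-1}$ lies in $[u_{r-1},u_r)$. Therefore
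$$e_r=v_r-u_{r-1}\in\{0,\dots,\tau-1\},\qquad d_r=u_r-v_r\in[C].$$

Let the *record* $\gamma$ consist of $S$, the set of far indices, their positions $u_r$, and the pairs $(e_r,d_r)$ of the near indices. The record determines every $u_r$ and $v_r$. By (4),
$$V_S(y_t)\le\psi_\gamma(y):=Q_S(y_{u_1},\dots,y_{u_s})\prod_{r\text{ far}}\frac4{Cp(y_{u_r})}\prod_{r\text{ near}}\frac1{g(y_{v_r},y_{u_r})}.$$
Thus $\psi\le\sum_\gamma\psi_\gamma$, summed over the records that can occur.

Consider a record with $f$ far indices, and sum over the values $z_r$ of $y_{u_r}$. The Markov property and (1) give
$$\mathrm E_0\,\psi_\gamma\le\Big(\frac8C\Big)^f\sum_zQ_S(z)\prod_{r\text{ near}}\ \sum_aP^{e_r}(z_{r-1},a)\,\frac{P^{d_r}(a,z_r)}{g(a,z_r)}.$$

We now sum this bound over records. Each near factor sums to $1$ over $d_r\in[C]$, and hence to $\tau$ over $(e_r,d_r)$. The sum over $z$ then equals $1$. There are at most $N^f/f!$ choices of far positions. Since $N\le3Ck/2$,
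$$(8N/C)^f/f!\le12^fk^f/f!\le12^fe^k.$$
Finally, each element of $[k]$ is outside $S$, near or far. Consequently,
$$\mathrm E_0\,\psi\le e^k(1+\tau+12)^k\le(39\tau)^k.\qquad\blacksquare$$

We next define the *bridging strategy*, whose output we denote by $Z$.

1. Choose $T_1$ uniformly in $[C]$. Fill the earlier slots from the stationary population chain, conditioned on being at $X_1$ at time $T_1$.
2. On receiving $X_i$, $i\ge2$, choose $T_i-T_{i-1}=d\in[C]$ with probability $P^d(X_{i-1},X_i)/g(X_{i-1},X_i)$. Fill the slots in between from the chain conditioned on going from $X_{i-1}$ to $X_i$ in $d$ steps.
3. After $T_k\le Ck$, run the chain until time $N$.

This strategy is blind and online.

**Lemma 2 (Bridging):** Let $F(z)=\Pr(Z=z)/P_N(z)$. There are random variables $X'\sim Q$ and $M\ge0$, jointly distributed with $Z$, such that
$$F(Z)\le V(X')\,M\qquad\text{and}\qquad\mathrm EM\le(140\tau)^k.$$

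*Proof:* Let $\mathcal T$ be the set of position vectors $t$ whose gaps $d_i=t_i-t_{i-1}$, with $t_0=0$, all lie in $[C]$. Put $w(x)=Q(x)/\prod_{i=1}^kg_i(x)$. By construction,
$$\Pr(T=t,\,Z=z)=P_N(z)\,w(z_t),\qquad t\in\mathcal T. \tag{6}$$
Hence the posterior distribution of $T$ is $\pi(t|z)=w(z_t)/F(z)$. Moreover, given $T$ and $X$, the stream $Z$ is the population chain conditioned on $Z_T=X$.

*Step 1: A second explanation of the stream.* Draw $T'$ from $\pi(\cdot|Z)$, independently of $T$ given $Z$. Then $X'=Z_{T'}$ has distribution $Q$.

For $t\in\mathcal T$, join two points of $T\cup t$ whenever their distance is less than $\tau$. Let $S=S(t)$ be the set of indices $i$ such that the component of $t_i$ contains a point of $T$. Every $t_i$ with $i\notin S$ is then at distance at least $\tau$ from the set
$$B=T\cup t_S.$$
Writing $x=Z_t$, define
$$U(t)=\frac{Q(x_{S^c}\mid x_S)}{\prod_{i\notin S}g_i(x)},$$
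with $U(t)=0$ if $Q_S(x_S)=0$. We have $w(x)=V_S(x)U(t)\le V(x)U(t)$. Therefore
$$F(Z)=\frac{w(X')}{\pi(T'|Z)}\le V(X')\,M,\qquad M:=\frac{U(T')}{\pi(T'|Z)}.$$
Averaging over $T'$ gives $\mathrm EM\le\mathrm E\sum_{t\in\mathcal T}U(t)$. We bound this sum conditionally on $T$ and $X$, dividing the vectors $t$ into classes according to the pair $(S,t_S)$.

*Step 2: The sum over one class.* Fix $(S,t_S)$ with $|S|=s$, and condition further on $Z_B$. This fixes $x_S$.

For $t$ in the class, the points of $B$ divide the remaining points of $t$ into groups. Each group has consecutive indices, say $i,\dots,j$, and the values of $Z$ on different groups are conditionally independent. If a group lies between consecutive points $b<b'$ of $B$, it takes the values $x_i,\dots,x_j$ with conditional probability
$$P^{t_i-b}(Z_b,x_i)\ \prod_{l=i+1}^jP^{d_l}(x_{l-1},x_l)\ \cdot\ \frac{P^{b'-t_j}(x_j,Z_{b'})}{P^{b'-b}(Z_b,Z_{b'})}.$$
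By (1), the first factor is at most $2p(x_i)$ and the final ratio is at most $4$. If no point of $B$ precedes the group, these two factors are $p(x_i)$ and $P^{b'-t_j}(x_j,Z_{b'})/p(Z_{b'})\le2$. If none follows it, the ratio is absent.

In all cases, for every completion $x$ of $x_S$,
$$\Pr(Z_t=x\mid T,Z_B)\le\prod_{i\notin S}\Big(8p(x_i)+P^{d_i}(x_{i-1},x_i)\Big),$$
where the second summand is omitted for $i=1$.

Within the class, $t$ is determined by the gaps $d_i$, $i\notin S$. By (4), the $i$th factor summed over $d_i\in[C]$ is at most $8Cp(x_i)+g_i(x)\le33\,g_i(x)$. This cancels the denominator of $U(t)$. The conditional expectation of the sum of $U(t)$ over the class is thus at most
$$33^{k-s}\sum_{x_{S^c}}Q(x_{S^c}\mid x_S)\le33^{k-s}.$$

*Step 3: The number of classes.* Every component of $T\cup t_S$ contains a point of $T$, and its consecutive points are less than $\tau$ apart. Attach each point of $t_S$ to the last point of $T$ at or before it in its component. If there is none, attach it to the first point of $T$ in its component.

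Each point of $T$ now has a string of attached points on either side. Read outward, each string advances by steps in $\{0,\dots,\tau-1\}$. The set $t_S$ is determined by the $2k$ string lengths and the $s$ steps, so it has at most
$$\binom{2k+s-1}{s}\tau^s\le4^k(2\tau)^s$$
possible values. Summing over $S$,
$$\mathrm EM\le4^k\sum_{s=0}^k\binom ks(2\tau)^s33^{k-s}=(8\tau+132)^k\le(140\tau)^k.\qquad\blacksquare$$

**Theorem 3:** Let the population satisfy (1), and let $N\ge2\tau k$. For every distribution $Q$ of the authentic queries, the optimal risk and the output $Z$ of the bridging strategy satisfy
$$\Phi-\ln\tau-4\ \le\ R(N)\ \le\ \frac1kD(Z)\ \le\ \Phi+\ln\tau+5.$$
In particular, the risk of bridging is at most $R(N)+2\ln\tau+9$.

*Proof:* The output $Y$ of any strategy contains $X$ as a subsequence, so $\psi(Y)\ge V(X)$. Lemma 1 and (3) give $k\Phi\le D(Y)+k\ln(39\tau)$. Lemma 2 and Jensen's inequality give
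$$D(Z)=\mathrm E\ln F(Z)\le k\Phi+k\ln(140\tau).$$
It remains to note that $\ln39<4$ and $\ln140<5$. $\blacksquare$

Thus a complete statistical model of the user, together with knowledge of every future query, is worth at most $2\ln\tau+9$ nats per query. The only model that must be learned is the population's.

### B. Hypothesis Testing

In [1], the divergence criterion is justified by Stein's lemma, which is not available for arbitrary $Q$. The two lemmas supply a substitute. An attacker attributes a stream to the user when it falls in an acceptance region. A false negative is the rejection of the user's stream, and a false positive is the acceptance of a population stream.

**Proposition 4:** Under the hypotheses of Theorem 3, let $0<\epsilon<1$, and choose $v$ with $\Pr(V(X)<v)\le\epsilon\le\Pr(V(X)\le v)$.

(i) Against every strategy, the region $\{\psi\ge v\}$ has false-negative probability at most $\epsilon$ and false-positive probability at most $(39\tau)^k/v$.

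(ii) Against bridging, every region with false-negative probability at most $\epsilon/2$ has false-positive probability at least $\epsilon^2(140\tau)^{-k}/(16v)$.

*Proof:* Claim (i) follows from $\psi(Y)\ge V(X)$, Lemma 1 and Markov's inequality.

For (ii), put $\Lambda=4v(140\tau)^k/\epsilon$. Lemma 2 and Markov's inequality give $\Pr(F(Z)\le\Lambda)\ge\epsilon-\epsilon/4$. Hence, with probability at least $\epsilon/4$, the stream $Z$ is accepted and $F(Z)\le\Lambda$. The acceptance region therefore has population probability at least $\epsilon/(4\Lambda)$. $\blacksquare$

### C. Low-Redundancy Case

Below the range of Theorem 3, an elementary argument gives a blind strategy, although it need not be online.

**Proposition 5:** For every $N\ge k$, there is a blind strategy whose risk is at most $R(N)+\ln(eN/k)$ for every $Q$. For $N<2\tau k$, this gap is less than $\ln\tau+2$.

*Proof:* Draw a population stream and, independently, a uniform set of $k$ positions. Let $A$ be the distribution of the subsequence at those positions. The strategy samples the stream and the positions conditionally on this subsequence being $X$. If $A(X)=0$ it acts arbitrarily; when that event has positive probability, $R(N)=\infty$ and there is nothing to prove.

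The strategy maps $A$ to $P_N$, so its divergence is at most $D(Q\|A)$ by data processing. Conversely, apply (3) to $\psi(y)=\sum_tQ(y_t)/A(y_t)$, summed over all sets $t$ of $k$ positions with $A(y_t)>0$. This gives $D(Q\|A)\le kR(N)+\ln\binom Nk$, and $\binom Nk\le(eN/k)^k$. $\blacksquare$

Together with Theorem 3, this bounds the price of blindness by $2\ln\tau+9$ at every redundancy.

### D. Low-Risk Case for Memoryless Populations

In this subsection the population is memoryless. An *independent insertion* draws $T$ independently of $X$ and fills all other slots i.i.d. from $p$. It is blind and online. The next lemma compares it directly with the optimum, which may have a different length.

**Lemma 6 (Comparison):** Let $Z$ be the output of an independent insertion of any length, and let $c(S)=\max_B\Pr(T_S=B)$. For every $Q$ and $N\ge k$,
$$D(Z)\le kR(N)+\ln\sum_{S\subseteq[k]}\binom N{|S|}c(S).$$

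*Proof:* Put $L_S(z)=Q_S(z)/\prod_rp(z_r)$ and $L=L_{[k]}$. Let $T'$ be a copy of $T$ independent of everything else. The likelihood ratio of $Z$ with respect to the population is $F(z)=\mathrm E\,L(z_{T'})$.

Condition on $X=x$, $T$ and $T'$, and write $T\cap T'=T_I=T'_S$. The coordinates of $Z_{T'}$ indexed by $S$ equal $x_I$, and the others are i.i.d. with distribution $p$. The conditional mean of $L(Z_{T'})$ is therefore $L_S(x_I)$. A given pair $(I,S)$ occurs with probability at most $c(S)$. Hence
$$\mathrm E[F(Z)\mid X=x]\le\Psi(x),\qquad\Psi(y):=\sum_{S\subseteq[k]}c(S)\sum_{|I|=|S|}L_S(y_I),$$
where $y$ may have any length and $I$ ranges over sets of its positions.

Inserting symbols into $y$ can only add nonnegative terms to $\Psi(y)$. If $Y$ is the output of an optimal strategy of length $N$, then $\Psi(X)\le\Psi(Y)$. Jensen's inequality and (3) now give
$$D(Z)=\mathrm E\ln F(Z)\le\mathrm E\ln\Psi(X)\le\mathrm E\ln\Psi(Y)\le kR(N)+\ln\mathrm E_0\Psi.$$
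Each $L_S(y_I)$ has population mean $1$, which gives the stated value of $\mathrm E_0\Psi$. $\blacksquare$

**Theorem 7:** Let the population be memoryless, let $N\ge k$, and let $K\ge1$ be an integer.

(i) Independent insertion of length $KN$ at uniformly random positions has, for every $Q$, risk at most
$$R(N)+2\ln\big(1+K^{-1/2}\big).$$
At equal traffic, the gap is at most two bits.

(ii) There is an independent insertion of length $KN$ that has, for every $Q$, risk at most
$$R(N)+\frac{(2+\log_2K)^2}K.$$

*Proof:* (i) For $|S|=s$, the quantity $c(S)$ is at most the probability that $T$ contains a given set of $s$ slots, which is $\binom ks/\binom{KN}s$. Since $\binom Ns/\binom{KN}s\le K^{-s}$, the sum in Lemma 6 is at most
$$\sum_s\binom ks^2K^{-s}\le\big(1+K^{-1/2}\big)^{2k}.$$

(ii) We make the positions uncertain at many scales. Put
$$J=\lfloor\log_2K\rfloor,\qquad b=\Big\lfloor\frac{2KN}{(J+2)k}\Big\rfloor.$$
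The argument of the second floor is at least $1$, so $b\ge KN/((J+2)k)$. Let $a_i=\gcd(i,2^J)$. Choose the gaps $T_i-T_{i-1}$, with $T_0=0$, independently and uniformly in $[ba_i]$. The identity
$$a_i=1+\sum_{j=1}^J2^{j-1}\,\mathbf 1\{2^j\text{ divides }i\}$$
shows that $T_k\le bk(1+J/2)\le KN$, as required.

Among any $m$ consecutive indices, one is divisible by $2^{\lfloor\log_2m\rfloor}$. A sum of $m$ consecutive gaps therefore takes no value with probability greater than
$$h(m)=b^{-1}\,2^{-\min\{J,\lfloor\log_2m\rfloor\}}.$$
If the successive differences of $\{0\}\cup S$ are $m_1,\dots,m_s$, independence gives $c(S)\le\prod_rh(m_r)$.

Let $\lambda=2^{-J}$. The terms $h(m)$ with $m<2^J$ add up to $J/b$, and all later ones equal $\lambda/b$. Hence
$$\sum_{m\ge1}h(m)e^{-\lambda m}\le\frac Jb+\frac\lambda{b\,(e^\lambda-1)}\le\frac{J+1}b.$$
Since $m_1+\dots+m_s\le k$, the sum in Lemma 6 is at most
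$$e^{\lambda k}\sum_s\binom Ns\Big(\frac{J+1}b\Big)^s\le\exp\Big(\lambda k+\frac{N(J+1)}b\Big).$$
As $\lambda\le2/K$, the gap per query is at most $\big(2+(J+1)(J+2)\big)/K\le(J+2)^2/K$. $\blacksquare$

In particular, suppose that some strategy attains perfect privacy with $N$ queries. Then a blind online strategy attains any small risk $\epsilon$ with $O\big(N\epsilon^{-1}\log^2(1/\epsilon)\big)$ queries, where the implied constant is absolute.

### E. The Price of Blindness

We now show that the orders $1/K$ and $\ln\tau$ cannot be improved, even by blind strategies that see all the authentic queries in advance. The second construction was suggested by the failure of maximal inequalities for two-parameter martingales [15].

**Theorem 8:**

(i) For all integers $k,K\ge1$ and $N=2k$, there is a memoryless population with the following property. For every blind strategy of length $KN$, some i.i.d. user has $R(N)\le(\ln2)/k$, but incurs risk at least $1/(4K)-1/k$ under that strategy.

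(ii) For every integer $m\ge2$, there is a Markov population satisfying (1) with $\tau=4m+2$ and having the following property. For every even $k$ and every blind strategy of length $N=2\tau k$, some user has finite $R(N)$, but incurs risk at least $R(N)+\frac14\ln\tau-7$ under that strategy.

*Proof of (i):* Put $N'=KN$ and $n=2kN'$. A query is a pair $(u,\sigma)\in[n]\times\{-1,1\}$ of a label and a sign, and $p$ is uniform. For each function $f:[n]\to\{-1,1\}$, consider the user whose queries are i.i.d. and uniform on the graph of $f$.

With probability at least $1/2$, a population stream of length $2k$ has at least $k$ queries in this graph. Given that event, the first $k$ of them have the user's distribution. Conditioning on the event thus defines a strategy with divergence at most $\ln2$.

Now fix a blind strategy. For a stream $y=((u_t,\sigma_t))_{t\le N'}$, let $r(y)$ count the slots whose label has appeared earlier. Put $\lambda=k/N'\le1/2$ and
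$$\phi_f(y)=\lambda\Big(r(y)+\sum_t\sigma_tf(u_t)\Big).$$
Under the population, signs are independent of labels, and each label is a repetition with conditional probability at most $N'/n$. Using $e^\lambda-1\le2\lambda$,
$$\ln\mathrm E_0\,e^{\phi_f}\le N'\ln\cosh\lambda+\frac{N'^2}n(e^\lambda-1)\le\frac{k^2}{2N'}+1.$$

Draw $f$ uniformly at random. By blindness, given $X$ and $Y$, the values of $f$ at labels absent from $X$ are fair signs. Slots with those labels contribute zero on average to $\sum_t\sigma_tf(u_t)$. The authentic slots contribute $k$. At most $r(Y)$ slots remain, and each contributes at least $-1$. Hence $\mathrm E\,\phi_f(Y)\ge\lambda k$.

By (3), the average of $D(Y)$ over $f$ is at least $k^2/(2N')-1=k/(4K)-1$. Some $f$ attains at least this average. $\blacksquare$

*Proof of (ii):* *The population.* A *session* has a uniform tag $\theta\in[m]$ and an independent uniform word $\omega\in\{0,1\}^m$. It visits $L=2m+1$ states in order. First come the *opening* states
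$$I_j=(\theta;\omega_1,\dots,\omega_j),\qquad j=0,\dots,m,$$
and then the *closing* states
$$O_j=(\theta;\omega_{j+1},\dots,\omega_m),\qquad j=1,\dots,m.$$
Each state also records its place in the session. After $O_m$, the chain enters an idle state $\circ$. From there it starts a new session with probability $\eta=1/(3L)$ per step, and otherwise stays idle. This is a Markov chain, with $p(\circ)=1/(1+L\eta)=3/4$.

For $t\ge L$, the chain is busy at time $t$ only if a session started during the last $L$ steps. Thus $2/3\le P^t(a,\circ)\le1$. If $b$ is a state in place $j$ of a session and $t\ge2L$, then
$$\frac{P^t(a,b)}{p(b)}=\frac{P^{t-j}(a,\circ)}{p(\circ)}\in\Big[\frac89,\frac43\Big].$$
So (1) holds with $\tau=2L$. Write $k=2\ell$, so that $N=8L\ell$.

*The users.* A user is specified by words $\omega^1,\dots,\omega^\ell$. Independently for each $j\in[\ell]$, the user draws a uniform tag and a uniform index $i_j\in[m]$. The queries $X_{2j-1}$ and $X_{2j}$ are the states $I_{i_j-1}$ and $O_{i_j}$ of the session with that tag and word $\omega^j$. Together they reveal all of $\omega^j$ except bit $i_j$.

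*An informed strategy.* Divide the stream into $\ell$ frames of $8L$ slots. In frame $j$, run one session, starting at a uniform slot among $2,\dots,L+1$, and stay idle otherwise. Give this session the user's tag and the word $\omega^j$ with bit $i_j$ flipped. It then contains both authentic queries.

The output is uniform over $(Lm^2)^\ell$ streams. Each has population probability at least $\frac34(1-\eta)^N(\eta\,2^{-m}/m)^\ell$. Since $\eta\le1/15$,
$$kR(N)\le\ln\frac43+\frac{N\eta}{1-\eta}+\ell\ln\frac{3\cdot2^m}m\le\ell\Big(\ln\frac{2^m}m+4.3\Big). \tag{7}$$

*An attack on blind strategies.* We may assume that the output always has positive population probability, since otherwise some user has infinite risk. At most two sessions are cut off by the ends of the stream. Complete their words with fair bits, which does not increase the divergence. There are at most $N/L+2\le10\ell$ sessions. Under the population, given their timing, their tags and words are independent and uniform.

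Define three types of *host* for an index $j$.

- (a) One session with word $\omega^j$. Its weight is $2^m$.
- (b) One session whose word differs from $\omega^j$ in exactly one bit. Its weight is $2^m/m$.
- (c) Two sessions with equal tags such that, for some $i\in[m]$, the earlier word agrees with $\omega^j$ before bit $i$ and the later word agrees with it after bit $i$. Their weight is $2^m$.

Under the population, given sessions form hosts of these types with probabilities $2^{-m}$, $m2^{-m}$ and at most $2^{1-m}$. The expected weights are therefore $1$, $1$ and at most $2$.

Consider the sequences of hosts for $j=1,\dots,\ell$ that use distinct sessions in chronological order. Let $\xi$ be the sum, over these sequences, of the product of the weights. A sequence is determined by its types and by the set of sessions it uses. Hence
$$\mathrm E_0\,\xi\le(1+1+2)^\ell\,2^{10\ell}\le e^{8.4\ell}.$$

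In the strategy's output, the sessions containing $X_{2j-1}$ and $X_{2j}$ form a host for $j$. Different indices use distinct sessions, because a closing state never precedes an opening state within a session.

Now draw the user's words uniformly at random. By blindness, given $X$, $T$ and the completed stream, bit $i_j$ of $\omega^j$ is fair. The host for $j$ is thus of type (b) with probability at most $1/2$, and
$$\mathrm E\ln\xi\ge\ell\Big(\ln\frac{2^m}m+\frac12\ln m\Big).$$
By (3) and (7), some user has $D(Y)-kR(N)\ge\ell\big(\frac12\ln m-12.7\big)$. Dividing by $k=2\ell$ and using $\tau\le5m$ completes the proof. $\blacksquare$

## V. SIMPLE, CONCEPTUAL EXAMPLES

In both examples, $p$ is uniform on $n\ge2$ keywords, and each authentic query is also uniformly distributed. An analysis of frequencies alone would report zero risk with no forgery.

### A. Repeated Queries

The user draws independent uniform keywords and issues each one $\ell$ times in a row, where $\ell\ge2$ divides $k$.

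First let the population be memoryless, and let $C\ge2$. Selecting $s\ge1$ queries from one run contributes a factor $n^{s-1}/C^s$ to $V_S$. The best choice is all of the run or none of it, so
$$\Phi=\ln^+\frac{n^{1-1/\ell}}C.$$
By Theorem 3, the optimal risk is within $5$ nats of this value, and it falls to a constant when $C$ is of order $n^{1-1/\ell}$.

For pairs of queries, the required traffic factor is thus of order $\sqrt n$. Applying the critical redundancy of [1] to the marginal distribution would give a factor of $1$. Applying it to the conditional distribution of a repeated query would give $n$.

Now let the population repeat its last query with probability $1/2$, and draw a uniform one otherwise. Then (1) holds with $\tau=\lceil\log_2n\rceil$, and $g(a,a)\ge1/2$. For $C\ge2\tau$, this bound and (4) give $V_S\le2^{|S|}$, so $\Phi\le\ln2$. Bridging therefore attains risk $O(\log\log n)$ with a traffic factor of only $2\lceil\log_2n\rceil$. In the memoryless population, the same traffic leaves a risk of order $\log n$.

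### B. Following Links

The user performs a stationary random walk on a simple $d$-regular graph on the keywords. The population is memoryless, and $C\ge2$. Every transition probability of the walk, over any positive number of steps, is at most $1/d$. For nonempty $S$, it follows that
$$V_S(X)\le\frac1C\Big(\frac n{dC}\Big)^{|S|-1},$$
with equality for $S=[k]$. Hence
$$\Phi\to\ln^+\frac n{dC}\qquad\text{as }k\to\infty.$$
The traffic factor needed for bounded risk is of order $n/d$, the exponential of the mutual information between consecutive queries. By Theorem 7, no strategy improves on uniformly random insertion by more than two bits per query, whatever the graph.

## VI. CONCLUDING REMARKS

The privacy-redundancy function of [1] describes an attacker who counts queries. We have treated an attacker who examines the entire stream, for an arbitrary user in a Markov population. Once the traffic factor reaches $2\tau$, the optimal risk is given by water filling over subsequences, up to $O(1+\ln\tau)$ nats per authentic query. One attack nearly attains this value against all strategies, and one blind online strategy nearly attains it for all users.

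The worst-case value of knowing the user's distribution is of order $1+\ln\tau$ nats per query. In a memoryless population it is at most two bits, and $K$ times more traffic reduces it to $K^{-1+o(1)}$.

These guarantees are additive, so they do not determine the critical redundancy at which the risk of a correlated user becomes exactly zero. The constants in Theorem 3 have not been optimized, and the leading coefficient of $\ln\tau$ in the price of blindness is only located between $1/4$ and $2$. The analysis assumes a known first-order population model. It does not cover timing, suppression or the reordering of authentic queries.
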